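\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\spX}{{\mathcal X}}
\newcommand{\setD}{{\mathcal D}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\ball}{{\mathbb B}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1\mid #2\rangle}

\begin{document}

\title{On Lipschitz selections of polyhedral moving sets}
\author{Claude}
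\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the Banach spaces in which every uniformly Lipschitz-like polyhedral moving set has a global Lipschitz selection: they are the spaces with a Lipschitz pseudo-duality mapping. Such a mapping forces superreflexivity and type $2$ of the dual. For Banach lattices and UMD spaces it exists exactly when the space has a $2$-uniformly convex renorming. Locally, in every Banach space, Lipschitz-likeness is equivalent to the existence of Lipschitz almost nearest points. In Hilbert spaces, for $n$ constraints, both constructions lose a factor of order $\sqrt n$, which is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Let $\spX\neq\{0\}$ be a real Banach space with closed unit ball $\ball$ and let $(\setD,d)$ be a metric space. A \emph{polyhedral moving set with $n$ constraints} is a multifunction $\mC:\setD\rightrightarrows\spX$ with values
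\begin{equation}\label{eq:C}
C(p)=\left\{x\in\spX\ \bigg|\
\begin{array}{ll}
\pair{x}{g_i(p)}=f_i(p),& i\in I_1,\\
\pair{x}{g_i(p)}\le f_i(p),& i\in I_2
\end{array}\right\},
\end{equation}
where $I_1,I_2$ partition $\{1,\dots,n\}$. The functions $f_i:\setD\to\R$ and $g_i:\setD\to\spX^*$ are arbitrary. We impose regularity on the sets only.

\begin{definition}
$\mC$ is \emph{Lipschitz-like at} $(\bar p,\bar x)\in\gph\mC$ with constant $\ell>0$ if, for some neighbourhoods $U$ of $\bar p$ and $V$ of $\bar x$,
\begin{equation}\label{eq:local}
\dist(x,C(q))\le \ell\, d(p,q),\qquad p,q\in U,\quad x\in C(p)\cap V.
\end{equation}
It is \emph{uniformly Lipschitz-like} with constant $\ell$ if every $C(p)$ meets $\ball$ and
\begin{equation}\label{eq:uniform}
\dist(x,C(q))\le \ell\,(1+\|x\|)\,d(p,q),\qquad p,q\in \setD,\quad x\in C(p).
\end{equation}
\end{definition}

For Hilbert spaces and Lipschitz data, Bednarczuk and Rutkowski \cite{BR1} deduced \eqref{eq:local} from lower semicontinuity and the relaxed constant rank constraint qualification (RCRCQ); see also \cite{BMR}. Their proof passes through an error bound, called $R$-regularity. When this bound holds everywhere with one constant, the computation in \cite[Proposition 3]{BR1} gives \eqref{eq:uniform}.

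In \cite{BR2} Lipschitz-likeness serves as a step towards a single-valued Lipschitz solution, namely the projection onto $C(p)$, and RCRCQ is used there a second time. By itself \eqref{eq:local} makes the projection only H\"older continuous with exponent $1/2$ \cite[Proposition 2.2]{BR2}. We therefore keep exact feasibility and relax optimality.

\begin{definition}
Let $\kappa\ge1$. A mapping $\Pi:U\times V\to\spX$, where $U\subset\setD$ and $V\subset\spX$, is a \emph{$\kappa$-projection} onto $\mC$ if
\[
\Pi(p,w)\in C(p),\qquad \|\Pi(p,w)-w\|\le\kappa\dist(w,C(p)).
\]
With $\ell$ as above, we say that $\Pi$ is \emph{Lipschitz with loss $K$} if
\[
\|\Pi(p,w)-\Pi(q,v)\|\le K\bigl(\ell\, d(p,q)+\|w-v\|\bigr).
\]
\end{definition}

Since $\Pi(p,w)=w$ for $w\in C(p)$, such a mapping supplies a Lipschitz selection through every point of $\gph\mC\cap(U\times V)$. For convex sets in $\R^k$ mappings of this kind come from the Steiner point \cite[Chapter 9]{AF}. Lipschitz selections of finite-dimensional convex sets in Banach spaces were constructed by Shvartsman \cite{Sh} and by Fefferman and Shvartsman \cite{FS}. For general convex values in an infinite-dimensional space, even a Hilbert space, a Lipschitz multifunction may have no Lipschitz selection \cite{Li,PY}. None of these results settles the case of \eqref{eq:C}. Its values can have infinite dimension, and the span of the normals $g_i(p)$ need not be continuous in $p$.

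Our purpose is to decide when Lipschitz-likeness of \eqref{eq:C} alone yields Lipschitz $\kappa$-projections. The answer involves the following notion.

\begin{definition}
A \emph{pseudo-duality mapping} of $\spX$ is a mapping $J:\spX^*\to\spX$ with $J(0)=0$ and $\pair{J(g)}{g}\ge\|g\|^2$ for all $g\in\spX^*$. It need not be a gradient or be monotone.
\end{definition}

Theorem \ref{th:main} states that Lipschitz $(1+\eps)$-projections always exist locally. Global Lipschitz $\kappa$-projections exist for all uniformly Lipschitz-like sets \eqref{eq:C} if and only if $\spX$ has a Lipschitz pseudo-duality mapping. Thus one moving half-space decides the question for any number of constraints. Such a mapping can exist only if $\spX$ is superreflexive and $\spX^*$ has type $2$, and an infinite-dimensional space $L_r$ has one exactly when $1<r\le2$. In Hilbert spaces the optimal loss has order $\sqrt n$, whatever the dimension.

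\section{Preliminaries}

We write $\sigma_A(g)=\sup_{x\in A}\pair xg$ for the support function and $d_H$ for the Hausdorff distance. For a finite-dimensional subspace $E\subset\spX^*$ let $\ball_E$ be its closed unit ball and $E_\perp\subset\spX$ its annihilator. Then
\begin{equation}\label{eq:annihilator}
\dist(g,E)=\sup\{\pair xg\mid x\in E_\perp\cap\ball\},\qquad g\in\spX^*.
\end{equation}
If $C(p)\neq\emptyset$ and $R\ge1$, put
\[
N_R(p)=\{g\in\spX^*\mid \|g\|\le1,\ \sigma_{C(p)}(g)\le R\}.
\]
A functional bounded above on $C(p)$ lies in the span of the $g_i(p)$. Hence $N_R(p)$ belongs to the family $\mathcal N_n$ of compact convex subsets of the dual unit ball which contain $0$ and have dimension at most $n$.

The Steiner point of a compact convex set $Z\subset\R^k$ is $\Ex[\sigma_Z(\gamma)\gamma]$, where $\gamma$ is a standard Gaussian vector. It belongs to $Z$ and does not change when $\R^k$ is placed in a larger Euclidean space. Thus in a Hilbert space it is defined for all finite-dimensional compact convex sets. Denoting it by $\St(Z)$, we get from the Cauchy--Schwarz inequality
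\begin{equation}\label{eq:steiner}
\|\St(Z)-\St(Z')\|\le\sqrt{\dim\lin(Z\cup Z')}\ d_H(Z,Z').
\end{equation}

Recall that a Banach space has type $2$ if $\Ex\|\sum\pm y_i\|^2\le T\sum\|y_i\|^2$ for some $T$ and all finite families $(y_i)$, the signs being independent and uniform. A $2$-uniformly convex renorming is an equivalent norm whose modulus of convexity is at least $ct^2$ for some $c>0$. We use four known facts.

\begin{enumerate}[(F1)]
\item (Shvartsman \cite{Sh}.) In every Banach space one can assign to each nonempty compact convex set $Z$ of dimension at most $k$ a point $\St(Z)\in Z$, so that $\St$ is Lipschitz for $d_H$ with a constant depending only on $k$. In Hilbert spaces we take the Steiner point.
\item (James \cite{J1}; see also \cite{Pi}.) A space is superreflexive if and only if its dual is. If $Y$ is not superreflexive, there are arbitrarily long finite sequences $(y_i)$, $(\varphi_j)$ in the unit balls of $Y$, $Y^*$ with $\varphi_j(y_i)=1/2$ for $j\le i$ and $\varphi_j(y_i)=0$ for $j>i$.
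\item (\cite{Pi}, \cite[Sections 1.e, 1.f]{LT}.) $\spX$ has a $2$-uniformly convex renorming if and only if $\spX^*$ has an equivalent norm whose square has a Lipschitz derivative, and then $\spX$ is reflexive. If $\spX$ is a UMD space or a Banach lattice, this holds as soon as $\spX^*$ has type $2$.
\item (Kashin \cite{Ka}.) There is $c_0\in(0,1]$ such that for each $k$ some $2k\times k$ matrix $A$ satisfies $A^TA=(2k)^{-1}I$ and $\|Ax\|_1\ge c_0\|x\|_2$ for $x\in\R^k$.
\end{enumerate}

The diagram below locates the global selection problem among the classical properties of Banach spaces.
\[
\begin{array}{ccc}
\boxed{\text{$2$-uniformly convex renorming}}&&\\[5pt]
\big\Downarrow\ \text{\small(F3)}&&\\[5pt]
\boxed{\begin{array}{c}\text{Lipschitz}\\ \text{pseudo-duality mapping}\end{array}}
&\overset{\text{Prop.\ \ref{prop:banach}}}{\Longleftrightarrow}&
\boxed{\begin{array}{c}\text{global Lipschitz}\\ \text{$\kappa$-projections}\end{array}}\\[14pt]
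\big\Downarrow\ \text{\small Prop.\ \ref{prop:super}}&&\\[5pt]
\boxed{\text{superreflexive, dual of type $2$}}&&
\end{array}
\]

\section{Main result}

The first proposition cuts a finite-dimensional Lipschitz multifunction out of $\mC$. It needs a family of sets $W_p$ which norm the relevant normals. Its model is the intersection of $C(p)$ with a ball of radius $2\dist(w,C(p))$, used in finite dimensions in \cite[Chapter 9]{AF}.

\begin{proposition}\label{prop:core}
Let $U\subset\setD$, $\kappa\ge1$, $\rho,\lambda>0$ and $\eps\in(0,1]$. Let $W_p\subset\kappa\ball$, $p\in U$, be nonempty symmetric compact convex sets. Assume that for $p,q\in U$
\begin{enumerate}[\upshape(i)]
\item $C(p)$ meets $\rho\ball$, and $\dist(x,C(q))\le\lambda d(p,q)$ for $x\in C(p)\cap5\kappa\rho\ball$;
\item $\rho\, d_H(W_p,W_q)\le\lambda d(p,q)$;
\item $\sigma_{W_p}(g)\ge1$ whenever $\|g\|=1$ and $\sigma_{C(p)}(g)\le5\kappa\rho$.
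\end{enumerate}
Then for $p,q\in U$ and $w,v\in\rho\ball$ the sets
\[
Z(p,w)=C(p)\cap\bigl(w+(1+\eps)\dist(w,C(p))\,W_p\bigr)
\]
are nonempty, and
\[
d_H(Z(p,w),Z(q,v))\le 39\kappa^2\eps^{-1}\bigl(\lambda d(p,q)+\|w-v\|\bigr).
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:reach}
C(p)\cap\bigl(x+\dist(x,C(p))W_p\bigr)\neq\emptyset\qquad\text{for }\|x\|\le5\kappa\rho.
\end{equation}
Let $t=\dist(x,C(p))$. If the intersection is empty, strict separation gives a unit $g$ with $\sigma_{C(p)}(g)<\pair xg-t\sigma_{W_p}(g)$. Then $\sigma_{C(p)}(g)\le5\kappa\rho$, and (iii) yields $\pair xg-\sigma_{C(p)}(g)>t$, contrary to the definition of $t$. This proves \eqref{eq:reach}, and in particular $Z(p,w)\neq\emptyset$.

Put $e=\lambda d(p,q)+\|w-v\|$, $\delta=\dist(w,C(p))$ and $\delta'=\dist(v,C(q))$. By (i), $\delta,\delta'\le2\rho$ and $|\delta-\delta'|\le e$. Take $x=w+(1+\eps)\delta a\in Z(p,w)$ with $a\in W_p$. Choose $a'\in W_q$ with $\rho\|a-a'\|\le e$ and put $x'=v+(1+\eps)\delta'a'$. Both $x$ and $x'$ lie in $5\kappa\rho\ball$, and
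\[
\|x-x'\|\le e+2\kappa e+4e\le7\kappa e,\qquad t:=\dist(x',C(q))\le8\kappa e.
\]
If $t=0$, then $x'\in Z(q,v)$. Otherwise use \eqref{eq:reach} to choose
\[
x''\in C(q)\cap(x'+tW_q),\qquad z\in C(q)\cap(v+\delta'W_q),
\]
and let $y=(1-\mu)x''+\mu z$ with $\mu=t/(t+\eps\delta')$. The identity
\[
(1-\mu)\bigl((1+\eps)\delta'+t\bigr)+\mu\delta'=(1+\eps)\delta'
\]
shows that $y\in Z(q,v)$. Moreover, $\|y-x''\|\le\mu\kappa(3\delta'+t)\le3\kappa t/\eps$. Hence
\[
\|y-x\|\le7\kappa e+\kappa t+3\kappa t/\eps\le39\kappa^2e/\eps.
\]
Exchanging $(p,w)$ and $(q,v)$ completes the proof.
\end{proof}

If the sets $W_p$ have bounded dimension, then by (F1)
\begin{equation}\label{eq:Pi}
\Pi(p,w)=\St(Z(p,w))
\end{equation}
is a Lipschitz $(1+\eps)\kappa$-projection on $U\times\rho\ball$. What remains is to construct $W_p$. Near a given point a constant set suffices.

\begin{proposition}\label{prop:local}
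Let $\mC$ be Lipschitz-like at $(\bar p,\bar x)$ and let $\eps\in(0,1]$. Then $\mC$ has a Lipschitz $(1+\eps)$-projection on a neighbourhood of $(\bar p,\bar x)$. If $\spX$ is a Hilbert space, it can be chosen with loss $500\sqrt n/\eps$.
\end{proposition}

\begin{proof}
After a translation, $\bar x=0$ and \eqref{eq:local} holds on $U_0\times r\ball$ for a neighbourhood $U_0$ of $\bar p$ and some $r>0$. Let $E$ be the span of the $g_i(\bar p)$, so that $E_\perp\subset C(\bar p)$. Put $\kappa=1+\eps/3$ and choose $\eta>0$ with $\kappa(1-3\eta)\ge1$.

By compactness there is a finite-dimensional symmetric compact convex set $W_0\subset\ball$ with $\sigma_{W_0}(g)\ge(1-\eta)\|g\|$ for $g\in E$. In a Hilbert space take $W_0=\ball_E$. Put
\[
W_p=\kappa W_0,\qquad \rho=\eta r/11,\qquad U=\{p\in U_0\mid \ell d(p,\bar p)<\rho\}.
\]
Assumptions (i) and (ii) of Proposition \ref{prop:core} hold with $\lambda=\ell$.

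Let $p\in U$, $\|g\|=1$ and $\sigma_{C(p)}(g)\le5\kappa\rho$. Each $x\in E_\perp\cap r\ball$ is within $\rho$ of $C(p)$, so $\pair xg\le11\rho=\eta r$. By \eqref{eq:annihilator}, $\dist(g,E)\le\eta$. Therefore $\sigma_{W_0}(g)\ge(1-\eta)^2-\eta\ge1-3\eta$, which gives (iii).

Now use \eqref{eq:Pi} with $\eps/3$ in place of $\eps$, and note that $(1+\eps/3)^2\le1+\eps$. In a Hilbert space two sets $Z(p,w)$, $Z(q,v)$ span at most $n+2\le3n$ dimensions, and the bound for the loss follows from \eqref{eq:steiner}.
\end{proof}

In a Hilbert space the normals themselves provide a global family $W_p$.

\begin{proposition}\label{prop:hilbert}
Let $\spX$ be a Hilbert space, let $\mC$ be uniformly Lipschitz-like and let $\eps\in(0,1]$. Then $\mC$ has a Lipschitz $(1+\eps)$-projection on $\setD\times\ball$ with loss $500\sqrt n/\eps$.
\end{proposition}

\begin{proof}
Identify $\spX^*$ with $\spX$ and put $W_p=\conv(N_5(p)\cup-N_5(p))$. By Lemma \ref{lem:polar} of the Appendix, Proposition \ref{prop:core} applies with $\kappa=\rho=1$ and $\lambda=6\ell$. Two sets $Z(p,w)$, $Z(q,v)$ span at most $2n+2\le4n$ dimensions, and we conclude by \eqref{eq:steiner}.
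\end{proof}

The next two examples show that $\eps$ cannot be $0$ and that the order $\sqrt n$ cannot be lowered. The first is a variant of a well-known example of Robinson \cite{Ro}. The second combines (F4) with Lindenstrauss's method of differentiating a Lipschitz retraction \cite{Li}.

\begin{example}
Let $C(p)=\{x\in\R^2\mid x_2\le0,\ p_1x_1+x_2\le p_2\}$ for $\|p\|_2\le1$. Lowering $x_2$ shows that \eqref{eq:uniform} holds with $\ell=1$. For small $h,t>0$ the projection of $(0,h)$ is $(0,0)$ at $p=(t,0)$ and $(-ht,0)$ at $p=(t,-ht^2)$. So the exact projection is not Lipschitz near $(p,w)=(0,0)$.
\end{example}

\begin{example}\label{ex:sharp}
Let $n\ge5$ and $k=\lfloor(n-1)/4\rfloor$, and take $A$ from (F4). Give the parameter space $\R^{2k}$ the $\ell_1$ norm and put $r(p)=2\min_x\|Ax-p\|_1$. In the Euclidean space $\R^k\times\R^{2k}$ consider
\[
C(p)=\Bigl\{(x,z)\ \Big|\ \pm(Ax-p)_j\le z_j,\ j=1,\dots,2k,\ \ \sum_jz_j\le r(p)\Bigr\}.
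\]
There are $4k+1\le n$ constraints. Their right-hand sides are Lipschitz and their normals are constant, so RCRCQ holds.

We claim that $d_H(C(p),C(q))\le19c_0^{-1}\|p-q\|_1$. Let $e=\|p-q\|_1>0$, $r=r(q)$ and $(x,z)\in C(p)$. Put $z'=z+|p-q|$, with absolute values taken coordinatewise. Then $|Ax-q|\le z'$ and $\sum z'_j\le r+3e$. Choose $x_0$ with $\|Ax_0-q\|_1=r/2$ and put $z_0=|Ax_0-q|$. For $\mu=3e/(r/2+3e)$ we have
\[
(1-\mu)(x,z')+\mu(x_0,z_0)\in C(q).
\]
By (F4), the distance between $(x,z')$ and $(x_0,z_0)$ is at most $6c_0^{-1}(r/2+3e)$. The displayed point is therefore within $e+18e/c_0$ of $(x,z)$, as claimed. Thus $\mC$ is Lipschitz-like at $(0,0)$, and uniformly Lipschitz-like on a small ball of parameters, with $\ell=19/c_0$.

Suppose that $\mC$ has a $\Lambda$-Lipschitz selection near $p=0$, and let $s$ be its $x$-component. Since $C(Ax)=\{(x,0)\}$, we have $s(Ax)=x$ for small $x$. Let $s_t$ be mollifications of $s$ and let $a_j$ be the rows of $A$. As $\sum\|a_j\|_2^2=1/2$,
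\[
\operatorname{div}_x\bigl(s_t(Ax)\bigr)=\sum_{j=1}^{2k}\pair{\partial_js_t(Ax)}{a_j}\le\Lambda\sum_{j=1}^{2k}\|a_j\|_2\le\Lambda\sqrt k .
\]
By the divergence theorem, the mean of the left side over a small cube tends to $k$ as $t\to0$. Hence $\Lambda\ge\sqrt k\ge\sqrt{n/8}$.
\end{example}

We pass to global selections in Banach spaces. Applying a nonlinear mapping $J$ to the normals gives sets of infinite dimension, to which (F1) does not apply. We will first approximate the normals by subspaces which move in a Lipschitz way, and then average $J$ over these subspaces.

\begin{proposition}\label{prop:banach}
The following conditions on $\spX$ are equivalent.
\begin{enumerate}[\upshape(i)]
\item Every uniformly Lipschitz-like polyhedral moving set in $\spX$ has a Lipschitz $\kappa$-projection on $\setD\times\ball$ for some $\kappa$.
\item Every such moving set has a Lipschitz selection on $\setD$.
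\item The moving half-space $C(g)=\{x\mid\pair xg\ge1/2\}$, defined on the unit sphere of $\spX^*$, has a Lipschitz selection.
\item $\spX$ has a Lipschitz pseudo-duality mapping $J$.
\end{enumerate}
In {\upshape(i)}, $\kappa$ and the loss can be chosen to depend only on $n$ and on the Lipschitz constant $L$ of $J$.
\end{proposition}

\begin{proof}
For (i)$\Rightarrow$(ii) take $\Pi(\cdot,0)$. The half-space in (iii) is uniformly Lipschitz-like with $\ell=1$, so (ii)$\Rightarrow$(iii). A Lipschitz selection $s$ in (iii) is bounded. Hence $J(g)=2\|g\|s(g/\|g\|)$, $J(0)=0$, is Lipschitz, which gives (iv).

Assume (iv). All constants below depend only on $n$ and $L$. We construct $\kappa\ge1$ and a $d_H$-Lipschitz mapping $N\mapsto W(N)$ on $\mathcal N_n$, whose values are symmetric compact convex subsets of $\kappa\ball$ of dimension at most $n^2$, such that
\begin{equation}\label{eq:norming}
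\sigma_{W(N)}(g)\ge1\qquad\text{for } g\in N,\ \|g\|=1.
\end{equation}
We use the notation of the Appendix.

Take $M$ and the operators $Q_E$ from Lemma \ref{lem:Q}. Put $\eta=1/(8M)$ and $\tau_0=\eta^2/n^2$, and let $\Sigma_N$ be given by Lemma \ref{lem:Sigma} for this $\eta$. If $\|\Sigma_N\|_E\le\tau_0$, that lemma gives
\begin{equation}\label{eq:close}
\dist(g,E)\le\frac1{4M}\qquad\text{for }g\in N.
\end{equation}

Put $b_0=\tau_0/2$. For $k=1,\dots,n$ in turn apply Lemma \ref{lem:dominant} with $b=b_{k-1}$, and call the resulting number $b_k$. Write $a_k$ for $a_k(\Sigma_N)$. On
\[
\mathcal D_k=\{N\in\mathcal N_n\mid a_{k-1}\ge b_{k-1},\ a_k\le3b_k\}
\]
we obtain a Lipschitz family of $k$-dimensional subspaces $E_k=E_k(N)$ with $\|\Sigma_N\|_{E_k}\le\tau_0$. Define
\begin{gather*}
\chi_k(N)=\min\bigl\{1,\ (a_{k-1}/b_{k-1}-1)_+,\ (3-a_k/b_k)_+\bigr\},\\
W(N)=2\sum_{k=1}^n\chi_k(N)\,Q_{E_k}(\ball_{E_k}).
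\end{gather*}
This is a Minkowski sum whose $k$-th term is $\{0\}$ outside $\mathcal D_k$. Each $\chi_k$ is Lipschitz on $\mathcal N_n$ and vanishes outside $\mathcal D_k$. By Lemma \ref{lem:Q}, the sets $Q_{E_k}(\ball_{E_k})\subset M\ball$ are $d_H$-Lipschitz on $\mathcal D_k$. So $W$ is Lipschitz on $\mathcal N_n$, its values have dimension at most $n^2$, and we may take $\kappa=2nM$.

To check \eqref{eq:norming}, let $g\in N$ be a unit vector. Then $a_0>2b_0$, since otherwise \eqref{eq:close} would hold for $E=\{0\}$. As $a_n=0$, there is a first $k\ge1$ with $a_k\le2b_k$, and for it $\chi_k(N)=1$. By \eqref{eq:close} choose $g'\in E_k$ with $\|g-g'\|\le1/(4M)$, and put $x=Q_{E_k}(g'/\|g'\|)$. Then $2x\in W(N)$ and
\[
\pair xg\ge\|g'\|-M\|g-g'\|\ge\tfrac34-\tfrac14=\tfrac12.
\]
This proves \eqref{eq:norming}.

Finally, let $\mC$ be uniformly Lipschitz-like and put $W_p=W(N_{5\kappa}(p))$. By Lemma \ref{lem:polar} and \eqref{eq:norming}, Proposition \ref{prop:core} applies with $U=\setD$, $\rho=\eps=1$ and $\lambda$ a constant multiple of $\ell$. Formula \eqref{eq:Pi} gives a Lipschitz $2\kappa$-projection on $\setD\times\ball$.
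\end{proof}

The half-space in (iii) has Lipschitz data, a nonzero normal and an error bound with constant $1$. An obstruction to (iii) is therefore unaffected by RCRCQ or $R$-regularity. The next proposition exhibits two obstructions. The second does not follow from the first, since there are nonreflexive spaces of type $2$ \cite{J2}.

The use of Ramsey's theorem below follows Brunel and Sucheston \cite{BS} and is close to the treatment of threshold functions in \cite{ALMM}. The last step combines the Gaussian argument behind Kwapie\'n's theorem \cite{Kw} with the logarithmic growth of the triangle projection \cite{KP}.

\begin{proposition}\label{prop:super}
If $\spX$ has a Lipschitz pseudo-duality mapping, then $\spX^*$ has type $2$ and $\spX$ is superreflexive.
\end{proposition}

\begin{proof}
Let $J$ be such a mapping, with Lipschitz constant $L\ge1$.

\emph{Step 1: type $2$.} Let $\xi_i$ be finitely many independent, centred, square integrable random vectors in a finite-dimensional subspace of $\spX^*$, and let $S=\sum\xi_i$. Since $J(S-\xi_i)$ is independent of $\xi_i$,
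\begin{equation}\label{eq:type}
\Ex\|S\|^2\le\sum_i\Ex\pair{J(S)-J(S-\xi_i)}{\xi_i}\le L\sum_i\Ex\|\xi_i\|^2.
\end{equation}
In particular $\spX^*$ has type $2$.

\emph{Step 2: a function of the rank.} Suppose that $\spX^*$ is not superreflexive, and fix an integer $m\ge1$. For an integer $N\ge1$ take a long sequence $(y_i)$ in $\spX^*$ as in (F2). For an index set $A=\{i_1<\dots<i_{2N}\}$ put
\[
y_A=\sum_{j>N}y_{i_j}-\sum_{j\le N}y_{i_j}.
\]
Testing with $\varphi_{i_{N+1}}$ gives $\|y_A\|\ge N/2$.

Colour each index set $T=\{i_0<\dots<i_{2N}\}$ by the list of integer parts of $\pair{J(y_{T\setminus\{i_j\}})}{y_{i_j}}$, $j=0,\dots,2N$. These pairings are bounded by $2NL$, so the number of colours does not depend on the length of the sequence. By Ramsey's theorem there is a subsequence of length $2N+m+4N^2(m+1)$ on which the colour is constant. After renumbering it, we have integers $\psi_N(0),\dots,\psi_N(2N)$ such that
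\begin{equation}\label{eq:ramsey}
\bigl|\pair{J(y_A)}{y_s}-\psi_N(\#\{i\in A\mid i<s\})\bigr|\le1\qquad\text{for }s\notin A.
\end{equation}

Take $A=\{2,4,\dots,4N\}$ and $c_j=\pair{J(y_A)}{y_{2j}}$. Replacing $2j$ in $A$ by $2j-1$ or by $2j+1$ changes $J(y_A)$ by at most $2L$. By \eqref{eq:ramsey}, $c_j$ is within $3L$ of both $\psi_N(j)$ and $\psi_N(j-1)$. Also
\[
\sum_{j>N}c_j-\sum_{j\le N}c_j=\pair{J(y_A)}{y_A}\ge N^2/4.
\]
It follows that
\begin{equation}\label{eq:osc}
|\psi_N(j)-\psi_N(j-1)|\le6L,\qquad \max\psi_N-\min\psi_N\ge N/4-6L.
\end{equation}

\emph{Step 3: passage to the limit.} Divide the indices, in increasing order, into $N$ initial indices, then
\[
B_0,\ s_1,\ B_1,\ \dots,\ s_m,\ B_m,
\]
and then $N$ final indices. Here each $s_j$ is a single index and each block $B_j$ has $4N^2$ elements. Let $u_j$ be the mean of the $y_i$, $i\in B_j$. For $h\in\R^m$ we set $h_0=h_{m+1}=0$.

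By the Arzel\`a--Ascoli theorem we can pass to a subsequence of $N$ along which the limits
\[
P_1(h)=\lim_N\Bigl\|\sum_{j=0}^m(h_{j+1}-h_j)u_j\Bigr\|,\qquad
P_2(\zeta)=\lim_N\Bigl\|\sum_{j=1}^m\zeta_jy_{s_j}\Bigr\|
\]
exist for all $h,\zeta\in\R^m$, and $\psi_N(\lfloor Nt\rfloor)/N$ converges uniformly on $[0,2]$ to a Lipschitz function $\Psi$. By \eqref{eq:osc}, $\int_0^2|\Psi'|\ge1/4$. Hence one of the intervals $(0,1)$, $(1,2)$ contains points $t_1<\dots<t_m$ at which $\Psi$ is differentiable with $|\Psi'(t_j)|>1/9$. Let $t_0<t_{m+1}$ be the endpoints of that interval. We claim that
\begin{equation}\label{eq:bilinear}
\sum_{j=1}^m\zeta_j\Psi'(t_j)h_j\le L\,P_1(h)P_2(\zeta),\qquad h,\zeta\in\R^m.
\end{equation}

Let $h$ be so small that $t_j+h_j$ increases with $j=0,\dots,m+1$, and put $k_j=\lfloor N(t_j+h_j)\rfloor$. Draw $k_{j+1}-k_j$ indices independently and uniformly from $B_j$, for $j=0,\dots,m$. This makes $N$ draws, and a repetition has probability at most $1/8$. By \eqref{eq:type} and Chebyshev's inequality, with probability at least $3/4$ the sum of the drawn vectors is within $4\sqrt{LN}$ of its mean $\sum_j(k_{j+1}-k_j)u_j$. Fix an outcome with this property and without repetitions.

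Complete it to a set $A(h)$ of $2N$ indices by adding the final indices if $t_0=0$, and the initial indices if $t_0=1$. Exactly $k_j$ elements of $A(h)$ precede $s_j$, and
\[
\|y_{A(h)}-y_{A(0)}\|=N\Bigl\|\sum_{j=0}^m(h_{j+1}-h_j)u_j\Bigr\|+O(\sqrt N).
\]
Pair $J(y_{A(h)})-J(y_{A(0)})$ with $\sum\zeta_jy_{s_j}$, use \eqref{eq:ramsey}, divide by $N$ and pass to the limit. We get
\[
\sum_{j=1}^m\zeta_j\bigl(\Psi(t_j+h_j)-\Psi(t_j)\bigr)\le L\,P_1(h)P_2(\zeta).
\]
For arbitrary $h$, apply this to $\mu h$, divide by $\mu$ and let $\mu\downarrow0$. This proves \eqref{eq:bilinear}.

\emph{Step 4: the contradiction.} Let $\Delta$ be the $m\times m$ matrix with ones on and below the diagonal and zeros elsewhere, and let $G=\operatorname{diag}(\Psi'(t_j))$. By the polar decomposition, there is an orthogonal matrix $O$ for which $\operatorname{tr}(O^TG\Delta)$ equals the trace norm $\|G\Delta\|_{\rm tr}\ge\|\Delta\|_{\rm tr}/9$.

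Let $\gamma$ be a standard Gaussian vector in $\R^m$, and put $h=\Delta\gamma$, $\zeta=O\gamma$. Then $\zeta$ is again standard Gaussian, and
\[
\sum_{j=0}^m(h_{j+1}-h_j)u_j=\sum_{i=1}^m\gamma_i(u_{i-1}-u_m).
\]
By \eqref{eq:type} and Fatou's lemma, $\Ex P_1(h)^2\le4Lm$ and $\Ex P_2(\zeta)^2\le Lm$. Taking expectations in \eqref{eq:bilinear} gives
\[
\|\Delta\|_{\rm tr}\le18L^2m.
\]
On the other hand, the singular values of $\Delta$ are
\[
\Bigl(2\sin\frac{(2j-1)\pi}{4m+2}\Bigr)^{-1}\ge\frac m{\pi j},\qquad j=1,\dots,m,
\]
so $\|\Delta\|_{\rm tr}\ge\pi^{-1}m\log m$. For large $m$ the two bounds are incompatible. Thus $\spX^*$ is superreflexive, and so is $\spX$.
\end{proof}

Euclidean parameters do not remove the obstruction.

\begin{example}
Let $\spX=\ell_r$ with $2<r<\infty$ and $1/r+1/r'=1$. Let $\setD=\{-1,1\}^m$ with $d(p,q)=m^{-1/2}\|p-q\|_2$, and put
\[
C(p)=\Bigl\{x\ \Big|\ m^{-1/r'}\sum_{i\le m}p_ix_i\ge1/2\Bigr\}.
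\]
By H\"older's inequality, $\mC$ is uniformly Lipschitz-like with $\ell=1$. If $s$ is a $\Lambda$-Lipschitz selection and $p$ is uniform on $\setD$, changing the sign of $p_i$ shows that $\Ex[p_is_i(p)]\le\Lambda m^{-1/2}$. Averaging the constraint gives $\Lambda\ge\frac12m^{1/2-1/r}$, which is unbounded in $m$ although $n=1$.
\end{example}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\spX$ be a Banach space and let $\eps\in(0,1]$.
\begin{enumerate}[\upshape(a)]
\item A polyhedral moving set in $\spX$ is Lipschitz-like at a point of its graph if and only if it has a Lipschitz $(1+\eps)$-projection on a neighbourhood of that point.
\item All uniformly Lipschitz-like polyhedral moving sets in $\spX$ have global Lipschitz selections if and only if $\spX$ has a Lipschitz pseudo-duality mapping. In that case they have Lipschitz $\kappa$-projections on $\setD\times\ball$, with $\kappa$ and the loss depending only on $\spX$ and $n$.
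\item The property in {\upshape(b)} holds if $\spX$ has a $2$-uniformly convex renorming, and only if $\spX$ is superreflexive and $\spX^*$ has type $2$. For Banach lattices and UMD spaces it is equivalent to the existence of such a renorming. For an infinite-dimensional space $L_r$ it holds exactly when $1<r\le2$.
\item If $\spX$ is a Hilbert space, there are $(1+\eps)$-projections with loss $500\sqrt n/\eps$ in both {\upshape(a)} and {\upshape(b)}. For each $n\ge5$ there is an example in a Euclidean space in which every local selection has Lipschitz constant at least $c\sqrt n\,\ell$, with an absolute constant $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
One implication in (a) is Proposition \ref{prop:local}. Conversely, if $\Pi$ is defined on $U\times V$ and $x\in C(p)\cap V$, then $\dist(x,C(q))\le\|\Pi(p,x)-\Pi(q,x)\|$. Part (b) is Proposition \ref{prop:banach}.

For (c), a multiple of the derivative in (F3) is a Lipschitz pseudo-duality mapping, by Euler's identity. The necessary conditions are Proposition \ref{prop:super}, and the last sentence of (F3) gives the equivalence for lattices and UMD spaces. An infinite-dimensional $L_r$ is reflexive with a dual of type $2$ exactly for $1<r\le2$.

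Part (d) follows from Propositions \ref{prop:local} and \ref{prop:hilbert} and Example \ref{ex:sharp}.
\end{proof}

\section{Conclusions}

For polyhedral moving sets, any condition that gives Lipschitz-likeness also gives feasible almost nearest points depending locally in a Lipschitz way on the parameter. This covers RCRCQ with lower semicontinuity, the Mangasarian--Fromovitz condition and $R$-regularity. Whether global selections always exist depends on the geometry of the space, and constraint qualifications do not affect the answer.

Two questions are not settled here. Outside lattices and UMD spaces, we do not know whether a Lipschitz pseudo-duality mapping implies a $2$-uniformly convex renorming, or whether the necessary conditions of Proposition \ref{prop:super} suffice. Also, Example \ref{ex:sharp} measures the parameter in the $\ell_1$ norm, and for Euclidean parameter metrics the optimal loss may grow more slowly than $\sqrt n$.

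\section{Appendix}

The first lemma is a form of the continuity of polarity due to Walkup and Wets \cite{WW}.

\begin{lemma}\label{lem:polar}
If $\mC$ is uniformly Lipschitz-like with constant $\ell$, then
\[
d_H(N_R(p),N_R(q))\le2\ell d(p,q)\qquad\text{for every }R\ge1.
\]
\end{lemma}

\begin{proof}
Let $e=\ell d(p,q)$ and $g\in N_R(p)$. By \eqref{eq:uniform}, $\pair xg-R-e\le e\|x\|$ for $x\in C(q)$. The Hahn--Banach sandwich theorem gives $u\in\spX^*$ with $\|u\|\le e$ and $\pair xg-R-e\le\pair xu$ on $C(q)$. Then $(g-u)/(1+e)$ belongs to $N_R(q)$ and is within $2e$ of $g$.
\end{proof}

For subspaces $E,F\subset\spX^*$ of the same dimension $k$, $1\le k\le n$, put $\theta(E,F)=d_H(\ball_E,\ball_F)$. Lipschitz continuity of subspaces refers to this metric. In Lemmas \ref{lem:Q} and \ref{lem:dominant} we assume that $\spX$ has a pseudo-duality mapping $J$ with Lipschitz constant $L\ge1$.

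\begin{lemma}\label{lem:Q}
For $E,F$ as above,
\begin{equation}\label{eq:gap}
\theta(E,F)\le4n\sup_{g\in\ball_E}\dist(g,F).
\end{equation}
Moreover, there are $M=M(n,L)\ge1$ and linear operators $Q_E:\spX^*\to\spX$ with
\[
\|Q_E\|\le M,\qquad\|Q_E-Q_F\|\le M\theta(E,F),\qquad\pair{Q_Eg}{g}\ge\|g\|^2\ \text{ for }g\in E.
\]
\end{lemma}

\begin{proof}
Let $s$ be the supremum in \eqref{eq:gap}. Since $\theta\le1$, we may assume $ns\le1/2$. Sending an Auerbach basis of $E$ to nearest points in $F$ defines a linear bijection $T:E\to F$ with $\|Tg-g\|\le ns\|g\|$. Hence each point of $\ball_F$ is within $2ns$ of $E$. The distance from a vector of norm at most $1$ to the unit ball of a subspace is at most twice its distance to the subspace. This proves \eqref{eq:gap}.

Let $\nu_E$ be the uniform probability measure on $\ball_E$ and put
\[
Q_Eg=16(4L)^n\int\pair{J(y)}{g}\,J(y)\,d\nu_E(y).
\]
The bound for $\|Q_E\|$ is clear. Let $g\in E$ be a unit vector. On $g/2+(4L)^{-1}\ball_E$ we have $\pair{J(y)}g\ge1/4$, and this set has measure at least $(4L)^{-n}$. So $\pair{Q_Eg}g\ge1$.

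For the Lipschitz bound we may assume $n\theta\le1/2$, where $\theta=\theta(E,F)$. The mapping $T$ above moves points of $\ball_E$ by at most $n\theta$ and carries $\nu_E$ to the uniform measure on $T\ball_E$. Since
\[
(1-n\theta)\ball_F\subset T\ball_E\subset(1+n\theta)\ball_F,
\]
this measure differs from $\nu_F$ by at most $c(n)\theta$ in total variation. The integrand is bounded and Lipschitz for $\|y\|\le2$, uniformly in $\|g\|\le1$, and the bound follows.
\end{proof}

Let $\mathcal S$ be the set of linear operators $\Sigma:\spX\to\spX^*$ of rank at most $n$ and norm at most $1$ such that $\pair z{\Sigma x}=\pair x{\Sigma z}$ for all $x,z$. For finite-dimensional $E\subset\spX^*$ put
\[
\|\Sigma\|_E=\sup_{x\in\ball}\dist(\Sigma x,E),\qquad a_k(\Sigma)=\inf_{\dim E\le k}\|\Sigma\|_E.
\]
The functions $a_k$ are $1$-Lipschitz in the operator norm, and $a_n=0$ on $\mathcal S$.

\begin{lemma}\label{lem:Sigma}
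For $\eta\in(0,1]$ there is a Lipschitz mapping $N\mapsto\Sigma_N$ from $\mathcal N_n$ to $\mathcal S$, with a constant depending only on $n$ and $\eta$, such that
\[
\dist(g,E)^2\le\eta^2+n^2\|\Sigma_N\|_E
\]
for all $g\in N$ and all finite-dimensional subspaces $E\subset\spX^*$.
\end{lemma}

\begin{proof}
Write $g\otimes g$ for the operator $x\mapsto\pair xg g$, and put
\begin{gather*}
V_N=\conv\{g\otimes g\mid g\in N\}\subset\mathcal S,\\
\beta_N(\Sigma)=\sup_{g\in N,\ x\in\ball}\bigl(\pair xg^2-n^2\pair x{\Sigma x}\bigr).
\end{gather*}
The set $V_N$ is compact and convex, of dimension at most $n^2$, and $\beta_N$ is convex and continuous.

Choose in $N$ a basis $e_1,\dots,e_k$ of $\lin N$ of maximal volume. By Cramer's rule, the coordinates of each $g\in N$ in this basis lie in $[-1,1]$, so $\pair xg^2\le n\sum\pair x{e_i}^2$. Therefore $\Sigma^0_N=n^{-1}\sum e_i\otimes e_i\in V_N$ satisfies $\beta_N(\Sigma^0_N)=0$. In particular the compact convex set
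\[
K_N=\{\Sigma\in V_N\mid\beta_N(\Sigma)\le\eta^2\}
\]
is nonempty.

Let $\delta=d_H(N,N')$ and $\Sigma\in K_N$. There is $\Sigma'\in V_{N'}$ with $\|\Sigma-\Sigma'\|\le2\delta$, and then $\beta_{N'}(\Sigma')\le\eta^2+4n^2\delta$. With $\mu=4n^2\delta/(\eta^2+4n^2\delta)$ we have $(1-\mu)\Sigma'+\mu\Sigma^0_{N'}\in K_{N'}$. Hence $d_H(K_N,K_{N'})\le10n^2\delta/\eta^2$.

Put $\Sigma_N=\St(K_N)$, using (F1) in the space of operators. For $x\in E_\perp\cap\ball$ we have $\pair x{\Sigma_Nx}\le\|\Sigma_N\|_E$. The required inequality follows from $\beta_N(\Sigma_N)\le\eta^2$ and \eqref{eq:annihilator}.
\end{proof}

The last lemma selects a dominant subspace of $\Sigma$ when the numbers $a_k(\Sigma)$ have a gap. In a Hilbert space a spectral subspace would do. Here we use a nonlinear subspace iteration driven by $J$.

\begin{lemma}\label{lem:dominant}
Let $1\le k\le n$ and $b,\tau_0\in(0,1]$. There are $b'\in(0,b)$ and a Lipschitz mapping $\Sigma\mapsto E(\Sigma)$ from
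\[
\mathcal S'=\{\Sigma\in\mathcal S\mid a_{k-1}(\Sigma)\ge b,\ a_k(\Sigma)\le3b'\}
\]
to the $k$-dimensional subspaces of $\spX^*$, such that $\|\Sigma\|_{E(\Sigma)}\le\tau_0$. The number $b'$ and the Lipschitz constant depend only on $n,L,b,\tau_0$.
\end{lemma}

\begin{proof}
With $M$ from Lemma \ref{lem:Q}, put
\[
\tau=\min\Bigl\{\tau_0,\frac b{32nM}\Bigr\},\qquad b'=\frac{\tau b}{100nM}.
\]
For $\Sigma\in\mathcal S'$ let $\mathcal G_\Sigma$ be the set of $k$-dimensional subspaces $E$ with $\|\Sigma\|_E\le\tau$, and put $\Phi_\Sigma(E)=\Sigma Q_E(E)$. Choose $E_0$ with $\dim E_0\le k$ and $\|\Sigma\|_{E_0}\le4b'$. Since $4b'\le\tau<b$, we have $\dim E_0=k$ and $E_0\in\mathcal G_\Sigma$.

We first show that
\begin{equation}\label{eq:below}
\|\Sigma Q_Eg\|\ge\tfrac b2\|g\|\qquad\text{for }E\in\mathcal G_\Sigma,\ g\in E.
\end{equation}
Let $\|g\|=1$ and $x=Q_Eg$, so that $\|x\|\le M$ and $\pair xg\ge1$. The subspace $F=\{u\in E\mid\pair xu=0\}$ has dimension $k-1$. For $z\in\ball$ choose $u\in E$ with $\|\Sigma z-u\|\le\tau$. By the symmetry of $\Sigma$,
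\[
\dist(u,F)\le|\pair xu|\le|\pair z{\Sigma x}|+M\tau\le\|\Sigma x\|+M\tau.
\]
Thus $b\le\|\Sigma\|_F\le\|\Sigma x\|+2M\tau$, which gives \eqref{eq:below}.

It follows that $\Phi_\Sigma(E)$ has dimension $k$, and that each $v$ in its unit ball has the form $\Sigma Q_Eg$ with $g\in E$, $\|g\|\le2/b$. For such $v$ we have $\dist(v,E_0)\le8Mb'/b$. By \eqref{eq:gap},
\[
\|\Sigma\|_{\Phi_\Sigma(E)}\le4b'+2\theta(\Phi_\Sigma(E),E_0)\le4b'+64nMb'/b\le\tau.
\]
So $\Phi_\Sigma$ maps $\mathcal G_\Sigma$ into itself.

Now let $\Sigma,\Sigma'\in\mathcal S'$, $E\in\mathcal G_\Sigma$, $E'\in\mathcal G_{\Sigma'}$ and $\theta=\theta(E,E')$. For $v=\Sigma Q_Eg$ as above choose $g'\in E'$ with $\|g-g'\|\le2\theta/b$. The vector $z=Q_Eg-Q_{E'}g'$ has norm at most $4M\theta/b$, and
\[
v-\Sigma'Q_{E'}g'=(\Sigma-\Sigma')Q_Eg+\Sigma'z.
\]
Since $\Phi_{\Sigma'}(E')\in\mathcal G_{\Sigma'}$, the vector $\Sigma'z$ is within $\tau\|z\|$ of $\Phi_{\Sigma'}(E')$. By \eqref{eq:gap} and the choice of $\tau$,
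\begin{equation}\label{eq:contraction}
\theta\bigl(\Phi_\Sigma(E),\Phi_{\Sigma'}(E')\bigr)\le\frac{8nM}b\|\Sigma-\Sigma'\|+\frac12\,\theta(E,E').
\end{equation}

The members of $\mathcal G_\Sigma$ contained in the range of $\Sigma$ form a compact set, which contains $\Phi_\Sigma(E_0)$. By \eqref{eq:contraction}, $\Phi_\Sigma$ is a contraction of this set. Let $E(\Sigma)$ be its fixed point. Applying \eqref{eq:contraction} to the fixed points gives $\theta(E(\Sigma),E(\Sigma'))\le16nMb^{-1}\|\Sigma-\Sigma'\|$.
\end{proof}

\end{document}
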